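\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[]{Jacobi Crossover Ensembles for Arbitrary Dyson Index: Exact Solution of the
$\beta/2$-$\beta$ and $2\beta$-$\beta$ Transitions of Transmission Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the Brownian motion model for the transmission eigenvalues of a chaotic cavity with ideal leads for two families of crossovers, $\beta/2$-$\beta$ and $2\beta$-$\beta$, where the final Dyson index $\beta$ is any positive number. The numbers of channels are arbitrary in the first family. In the second, which starts from doubly degenerate eigenvalues, they are even. The joint density is a convergent series in multivariable Jacobi polynomials, and we evaluate every coefficient as an explicit product. For transitions to the unitary ensemble the series sum to the Pfaffians of Kumar and Pandey. The new cases include the unitary-symplectic and unitary-orthogonal crossovers, and the CI-C and DIII-D crossovers of superconducting cavities. We express all joint moments as finite sums, give closed forms for the average conductance, average shot-noise power and variance of conductance, and prove a duality between the two families. When the two leads grow at comparable rates, we find the limit of the ratio of the full joint density to its equilibrium value, at every fixed positive value of the scaled crossover parameter. This determines the limiting total variation, entropy and $\chi^2$ distances to equilibrium.
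\end{abstract}

\pacs{73.23.-b, 73.63.Kv, 05.45.Mt, 02.10.Yn}

\maketitle

\section{Introduction}

Random matrix theory describes phase-coherent transport through a chaotic cavity in terms of the symmetries of its scattering matrix \cite{Bnkr}. For a normal cavity with ideal leads this matrix belongs to the orthogonal, unitary or symplectic ensemble (OE, UE, SE), with Dyson index $\beta=1,2,4$. Heat transport in superconducting cavities brings in four more classes, called C, CI, D and DIII \cite{DBB}. In all seven cases the joint probability density (jpd) of the transmission eigenvalues is that of a Jacobi ensemble.

A weakly broken symmetry places the cavity between two classes. Such crossovers can be modelled by Dyson's Brownian motion \cite{Dys}. Frahm and Pichard \cite{FP} derived the resulting diffusion of the transmission eigenvalues and solved the OE-UE crossover for identical leads. Kumar and Pandey \cite{KP} solved the OE-UE and SE-UE crossovers for unequal leads. They obtained the jpd as a Pfaffian, the correlation functions, and the low-order moments of conductance and shot noise. Conductance distributions followed in \cite{KP2}, and the transition from two closed-off cavities to the UE has been worked out recently \cite{DKB}.

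All these solutions, like their Gaussian and Laguerre counterparts \cite{PM,FNH}, end at $\beta=2$, where the diffusion is equivalent to free fermions. For any other final index the particles interact. For such transitions the literature offers expansions in the inverse number of channels, in Hamiltonian and semiclassical models \cite{BC,SN}, and results for very small matrices \cite{SBW}. The propagator is known for general $\beta$ as a series in multivariable Jacobi polynomials \cite{Demni}, and mixing times have been studied \cite{CA}. To solve a crossover, however, one needs the averages of these polynomials in an ensemble with a \emph{different} Dyson index. We know of no solution, for general numbers of channels, of a crossover between two symmetry classes ending at $\beta\neq2$.

Here we show that the two crossovers of \cite{KP} belong to two families, $\beta/2$-$\beta$ and $2\beta$-$\beta$, in which all these averages factorize for every $\beta>0$. Together the families contain the breaking of time-reversal symmetry in each of the four classes above that possess it, and also the UE-SE and UE-OE transitions. We obtain the jpd and all its moments. We extend to all moments and all $\beta$ a symmetry which was noticed in \cite{KP} for three quantities. The factorization also controls the entire jpd when both leads are wide. For $\beta\ne2$ the correlation functions are obtained as series; we do not obtain a quaternion determinant.

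The closest mathematical results are the vanishing integrals of Koornwinder polynomials of Rains and Vazirani \cite{RV}, whose nonzero values were found by Rains \cite{RL}. We use their Jacobi limit as an intermediate step and include a direct proof of it. The initial ensembles of the transport problem have different weights, and their averages do not vanish. We reach them by a limiting form of a difference operator of Rains \cite{RBC}.

Section \ref{secBM} defines the model, and section \ref{secCC} expresses the observables through the averages just mentioned. The two families are solved in sections \ref{secI} and \ref{secII}. Section \ref{secU} recovers the results of \cite{KP}, section \ref{secL} treats wide leads, and section \ref{secC} concludes. The proofs of the theorems are in the appendices.

\section{The Brownian Motion Model}
\label{secBM}

Let the leads carry $N_1\le N_2$ channels, and put $N=N_1$, $N_{\rm s}=N_1+N_2$ and $\theta=\beta/2$. For $\beta,b>0$ we denote by $\mathcal E(\beta,b;N_1,N_2)$ the ensemble on $[0,1]^N$ with jpd
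\begin{equation}
\label{Peq}
\fl \mathcal P_{\rm eq}(\{T\})\propto|\Delta_N(\{T\})|^{\beta}\prod_{j=1}^N T_j^{a-1}(1-T_j)^{b-1},\qquad a=\theta(N_2-N_1+1),
\end{equation}
where $\Delta_N$ is the Vandermonde determinant. The OE, UE and SE have $b=1$. The classes C, CI, D and DIII have $(\beta,b)=(4,2)$, $(2,\frac32)$, $(1,\frac12)$ and $(2,\frac12)$ respectively \cite{DBB}. (The letter $b$ has another meaning in \cite{KP}.) The results are shortest in the variables
\begin{equation}
u=\theta N_1,\qquad v=\theta N_2,\qquad w=u+v+b-\theta .
\end{equation}

The crossover towards (\ref{Peq}) is defined by the Fokker-Planck equation
\begin{equation}
\frac{\partial\mathcal P}{\partial\tau}=\sum_j\frac{\partial}{\partial T_j}\,T_j(1-T_j)\mathcal P_{\rm eq}\frac{\partial}{\partial T_j}\frac{\mathcal P}{\mathcal P_{\rm eq}}
\end{equation}
with no flux through the boundary. For $b=1$ this is the model of \cite{FP,KP}. The average of a symmetric polynomial $f$ evolves as $\langle f\rangle_\tau=\langle e^{\tau L}f\rangle_0$, where
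\begin{equation}
\fl L=\sum_j\Big[T_j(1-T_j)\partial_j^2+\big(a-(a+b)T_j\big)\partial_j\Big]+2\theta\sum_{j\ne k}\frac{T_j(1-T_j)}{T_j-T_k}\,\partial_j .
\end{equation}
These averages determine the distribution, also when the initial eigenvalues are degenerate.

The eigenfunctions of $L$ are the multivariable Jacobi polynomials $J_\lambda$, which are orthogonal with respect to (\ref{Peq}); see appendix A. They are labelled by partitions $\lambda$ with at most $N$ rows, and have degree $|\lambda|=\sum_i\lambda_i$. We normalize them by $J_\lambda(0,\dots,0)=1$. Let $\lambda'$ be the transposed partition. To the box of $\lambda$ in row $i$ and column $j$ we attach the arm length $A=\lambda_i-j$, the leg length $l=\lambda'_j-i$, and the numbers
\begin{eqnarray}
\fl c=j-1-\theta(i-1),\qquad z=w+2c,\qquad r=\frac{(w-u+c)(w-v+c)}{(u+c)(v+c)},\nonumber\\
\fl h_1=A+\theta l+1,\qquad y_1=z+A-\theta l+1-\theta,\label{box}\\
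\fl h_2=A+\theta l+\theta,\qquad y_2=z+A-\theta l .\nonumber
\end{eqnarray}
Then $LJ_\lambda=-E_\lambda J_\lambda$ and $\langle J_\lambda^2\rangle_{\rm eq}=1/d_\lambda$, with
\begin{equation}
\label{Ed}
E_\lambda=\sum_{\rm boxes}z,\qquad d_\lambda=\prod_{\rm boxes}\frac{z(z+1)(z-\theta)(z+1-\theta)}{r\,h_1h_2\,y_1y_2}.
\end{equation}
The jpd in the crossover is therefore
\begin{equation}
\label{jpd}
\fl \mathcal P(\{T\};\tau)=\mathcal P_{\rm eq}(\{T\})\sum_\lambda d_\lambda C_\lambda\,e^{-E_\lambda\tau}J_\lambda(\{T\}),\qquad C_\lambda=\langle J_\lambda\rangle_0,
\end{equation}
provided that $\sum_\lambda d_\lambda C_\lambda^2e^{-2E_\lambda\tau}<\infty$. Indeed, the series then converges in $L^2(\mathcal P_{\rm eq})$ and gives the correct average to every symmetric polynomial. The problem is to find the $C_\lambda$.

\section{Correlation Functions and Conductance Properties}
\label{secCC}

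Integration of (\ref{jpd}) gives the $n$-level correlation function as the $L^1$-convergent series
\begin{equation}
\label{Rn}
\fl \mathcal R_n(T_1,\dots,T_n;\tau)=\frac{N!}{(N-n)!}\sum_\lambda d_\lambda C_\lambda e^{-E_\lambda\tau}\int J_\lambda\,\mathcal P_{\rm eq}\,dT_{n+1}\cdots dT_N .
\end{equation}
If $\theta=\nu_1/\nu_2$ with positive integers $\nu_1,\nu_2$, only partitions with $\lambda_{n\nu_2+1}\le n\nu_1$ contribute (appendix A). This is the analogue of the selection rule of the Calogero-Sutherland model \cite{Ha}. The number of summation indices is thus bounded independently of $N$. The level density is a double sum for $\beta=2$, as in \cite{KP}, and a triple sum for $\beta=1,4$.

Let $M_k=\sum_jT_j^k$. The conductance is $g=M_1$ and the shot-noise power is $p=M_1-M_2$. (In the superconducting classes $g$ is the thermal conductance.) Multiplication by $g$ acts on the $J_\lambda$ by the explicit matrix (\ref{Pieri}), which adds or removes at most one box. Since $L$ is diagonal, the matrices of all other $M_k$ follow from the operator identity
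\begin{equation}
M_{k+1}=M_k-\frac1{2k}\big[[L,g],M_k\big].
\end{equation}
Applying these matrices to $J_\emptyset=1$ gives the expansion $f=\sum f_\lambda J_\lambda$ of any polynomial $f$ in the $M_k$. Hence
\begin{equation}
\label{mom}
\langle f\rangle_\tau=\sum_{|\lambda|\le\deg f}f_\lambda\,C_\lambda\,e^{-E_\lambda\tau}.
\end{equation}
Once the $C_\lambda$ are known, every moment of every $\mathcal R_n$ is an explicit finite sum.

We write out the lowest orders for $N\ge2$. With $\bar g=uv/(\theta w)$, equation (\ref{Pieri}) gives $g=\bar g(1-J_1)$ and $(g-\bar g)^2=Q_0+Q_1J_1+Q_2J_2+Q_{11}J_{11}$, where
\begin{eqnarray*}
\fl Q_0=\frac{uv(w-u)(w-v)}{\theta w^2(w+1)(w-\theta)},\qquad
Q_1=-\frac{2uv(w-2u)(w-2v)}{\theta w^2(w+2)(w-2\theta)},\\
\fl Q_2=\frac{uv(u+1)(v+1)}{\theta(1+\theta)(w+1)(w+2)},\qquad
Q_{11}=\frac{uv(u-\theta)(v-\theta)}{\theta^2(1+\theta)(w-\theta)(w-2\theta)}.
\end{eqnarray*}
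Moreover $p=(\frac12L+w)(g-\bar g)^2$. In terms of $K_\lambda=Q_\lambda C_\lambda$ we obtain, for any initial ensemble,
\begin{eqnarray}
\fl \langle g\rangle=\bar g\,(1-C_1e^{-w\tau}),\label{g}\\
\fl \langle p\rangle=wQ_0+\frac w2K_1e^{-w\tau}-K_2e^{-2(w+1)\tau}+\theta K_{11}e^{-2(w-\theta)\tau},\label{p}\\
\fl \mbox{var}(g)=Q_0+K_1e^{-w\tau}+K_2e^{-2(w+1)\tau}+K_{11}e^{-2(w-\theta)\tau}-\bar g^2C_1^2e^{-2w\tau}.\label{varg}
\end{eqnarray}

\section{$\beta/2$-$\beta$ Crossover}
\label{secI}

\begin{theorem}
\label{thI}
Let $\beta,b>0$ and $1\le N_1\le N_2$, and let the initial ensemble be $\mathcal E(\beta/2,(b+1)/2;N_1,N_2)$. Then (\ref{jpd}) holds for every $\tau>0$, with $C_\lambda$ equal to
\begin{equation}
\label{CI}
\fl C^{\rm I}_\lambda=\prod_{\rm boxes}\frac1{(z+1)(z+1-\theta)}\;\prod_{A\ {\rm even}}h_1y_1\;\prod_{A\ {\rm odd}}h_2y_2\;\prod_{j\ {\rm even}}r .
\end{equation}
Each product runs over the boxes of $\lambda$ with the stated property.
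\end{theorem}

The formula is proved in appendices B--D, and the convergence in appendix E. The choices $(\beta,b)=(2,1)$, $(4,1)$ and $(4,2)$ give the OE-UE, UE-SE and CI-C crossovers. In the UE-SE case the cavity is time-reversal invariant and initially conserves one spin component, and each Kramers pair is counted once.

The constants in (\ref{g})--(\ref{varg}) are $C_1=1/(w+1)$, $K_1=Q_1/(w+1)$ and
\begin{eqnarray}
K_2=\frac{uv(w-u+1)(w-v+1)}{\theta(w+1)(w+2)(w+3)(w+1-\theta)},\nonumber\\
K_{11}=\frac{uv(u-\theta)(v-\theta)}{\theta^2(w-\theta)(w-2\theta)(w+1)(w+1-\theta)}.\label{KI}
\end{eqnarray}
For example, the average conductances in the UE-SE and CI-C crossovers are respectively
\begin{equation}
\fl \frac{2N_1N_2}{2N_{\rm s}-1}\Big(1-\frac{e^{-(2N_{\rm s}-1)\tau}}{2N_{\rm s}}\Big),\qquad
\frac{N_1N_2}{N_{\rm s}}\Big(1-\frac{e^{-2N_{\rm s}\tau}}{2N_{\rm s}+1}\Big).
\end{equation}

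\section{$2\beta$-$\beta$ Crossover}
\label{secII}

\begin{theorem}
\label{thII}
Let $\beta,b>0$ and let $N_1\le N_2$ be even. Let the initial eigenvalues be those of $\mathcal E(2\beta,b;N_1/2,N_2/2)$, each taken twice. Then (\ref{jpd}) holds for every $\tau>0$, with $C_\lambda$ equal to
\begin{equation}
\label{CII}
\fl C^{\rm II}_\lambda=\prod_{\rm boxes}\frac{-1}{(z-\theta)(z+1-\theta)}\;\prod_{l\ {\rm even}}h_2y_1\;\prod_{l\ {\rm odd}}h_1y_2\;\prod_{i\ {\rm even}}r .
\end{equation}
\end{theorem}

The choices $(\beta,b)=(2,1)$, $(1,1)$ and $(1,\frac12)$ give the SE-UE, UE-OE and DIII-D crossovers. The UE-OE case describes the mixing of two sectors, such as two valleys, which are exchanged by time reversal.

When $b=\theta$, as in the SE-UE and DIII-D cases, the result also holds for odd $N_1,N_2$. The initial ensemble then has one eigenvalue equal to 1, and $(N-1)/2$ double eigenvalues with jpd proportional to $|\Delta|^{2\beta}\prod T^{a+\theta-1}(1-T)^{3\theta-1}$; see appendix B.

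The constants in (\ref{g})--(\ref{varg}) are now $C_1=-\theta/(w-\theta)$, $K_1=Q_1C_1$ and
\begin{eqnarray}
K_2=\frac{uv(u+1)(v+1)}{(w+1)(w+2)(w-\theta)(w+1-\theta)},\nonumber\\
K_{11}=\frac{uv(w-u-\theta)(w-v-\theta)}{\theta(w-\theta)(w-2\theta)(w-3\theta)(w+1-\theta)}.\label{KII}
\end{eqnarray}
The average conductances in the UE-OE and DIII-D crossovers are respectively
\begin{equation}
\fl \frac{N_1N_2}{N_{\rm s}+1}\Big(1+\frac{e^{-(N_{\rm s}+1)\tau/2}}{N_{\rm s}}\Big),\qquad
\frac{N_1N_2}{N_{\rm s}}\Big(1+\frac{e^{-N_{\rm s}\tau/2}}{N_{\rm s}-1}\Big).
\end{equation}

The two families are related by an extension of the $\beta\leftrightarrow4/\beta$ duality of the invariant ensembles \cite{For}.

\begin{theorem}
\label{thD}
Let $f$ be a polynomial in $M_1,M_2,\dots$. In both crossovers the amplitudes $f_\lambda C_\lambda$ in (\ref{mom}) are rational functions of $u,v,w$. With the averages continued by means of these functions,
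\begin{equation}
\fl \big\langle f(\{M_k\})\big\rangle^{\rm I}(\theta,u,v,w;\tau)=
\big\langle f(\{-M_k/\theta\})\big\rangle^{\rm II}\Big(\frac1\theta,-\frac u\theta,-\frac v\theta,-\frac w\theta;-\theta\tau\Big).
\end{equation}
\end{theorem}

The substitution sends $N_{1,2}$ to $-\theta N_{1,2}$ and $b$ to $(\theta+1-b)/\theta$. It pairs OE-UE with SE-UE, UE-SE with UE-OE, and CI-C with DIII-D.

\section{Comparison with the Transitions to the UE}
\label{secU}

For $\theta=b=1$ we have $(u,v,w)=(N_1,N_2,N_{\rm s})$. Equations (\ref{g})--(\ref{varg}), with (\ref{KI}) or (\ref{KII}), then agree term by term with the six expressions in \cite{KP}. Theorem \ref{thD} becomes the rule of reversing the signs of $N_1,N_2,\tau$, which was observed there for $\langle g\rangle$, $\langle p\rangle$ and var$(g)$.

The Pfaffians are recovered as follows. Put $n_i=\lambda_i+N-i$, $\xi_i=n_i+a/2$ and $j_n(T)={}_2F_1(-n,n+a;a;T)$. Up to factors independent of $\lambda$,
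\[
\fl J_\lambda\propto\frac{\det[j_{n_i}(T_k)]}{\Delta_N(\{T\})\Delta_N(\{\xi^2\})},\quad
d_\lambda C^{\rm I}_\lambda\propto\Delta_N(\{\xi^2\})\prod_i\frac{(a)_{n_i}}{n_i!},\quad
\frac{C^{\rm II}_\lambda}{C^{\rm I}_\lambda}\propto\prod_i(-1)^{n_i}\xi_i .
\]
The first relation is standard \cite{OO}, the second follows from the one-box ratios in appendix D, and the third from (\ref{CI}) and (\ref{CII}). Thus
\begin{equation}
\mathcal P(\{T\};\tau)\propto\Delta_N(\{T\})\prod_kT_k^{a-1}\sum_{n_1>\dots>n_N\ge0}\det[\phi_{n_i}(T_k)],
\end{equation}
where $\phi_n=e^{-n(n+a)\tau}(a)_n\,j_n/n!$ for OE-UE, with an extra factor $(-1)^n(2n+a)$ for SE-UE. By the minor summation formula \cite{Stem}, the sum is, up to sign, the Pfaffian of
\[
\sum_{m<n}\big[\phi_m(T_j)\phi_n(T_k)-\phi_n(T_j)\phi_m(T_k)\big],
\]
bordered by $\sum_n\phi_n(T_j)$ when $N$ is odd. These are the jpds from which the quaternion determinants of \cite{KP} are derived.

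\section{Universal Fluctuations and the Approach to Equilibrium}
\label{secL}

For wide leads the level density is $N_{\rm s}\varrho(T)$ to leading order, where \cite{Bnkr}
\begin{equation}
\fl \varrho(T)=\frac1{2\pi T}\sqrt{\frac{T-T_c}{1-T}}\quad(T_c<T<1),\qquad T_c=\Big(\frac{N_2-N_1}{N_{\rm s}}\Big)^2 .
\end{equation}
Define the Chebyshev polynomials $\varphi_k(T)=\cos k\vartheta$ by $2T=1+T_c+(1-T_c)\cos\vartheta$. For $k\ge1$ let
\begin{equation}
X_k=2\sqrt{\theta/k}\,\Big[\sum_j\varphi_k(T_j)-N_{\rm s}\int\varphi_k\varrho\,dT-m_k\Big],
\end{equation}
with $m_k=(\theta-b)/2\theta$ for odd $k$ and $m_k=(1-b)/2\theta$ for even $k$. We put $t=w\tau$ and $q=e^{-2t}$. Let $\kappa=2/\beta$ in the $\beta/2$-$\beta$ crossover and $\kappa=\beta/2$ in the $2\beta$-$\beta$ crossover. Finally let $\mu_k=0$ for even $k$ and $\mu_k=\mp\sqrt{\kappa q^k/k}$ for odd $k$, the upper sign referring to the $\beta/2$-$\beta$ crossover.

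\begin{theorem}
\label{thL}
In the setting of theorem \ref{thI} or theorem \ref{thII}, fix $\beta,b$ and $t>0$. Let $N_1,N_2\to\infty$ with $N_1/N_2$ tending to a positive limit.

(a) The joint moments of the $X_k$ converge to those of independent Gaussian variables with means $\mu_k$ and variances $1+q^k$.

(b) When $\{T\}$ is drawn from $\mathcal P_{\rm eq}$, the ratio $\mathcal P(\{T\};\tau)/\mathcal P_{\rm eq}(\{T\})$ converges in distribution, and with its second moment, to
\begin{equation}
\label{F}
F=\prod_{k\ge1}\frac1{\sqrt{1+q^k}}\exp\Big[\frac{Z_k^2}2-\frac{(Z_k-\mu_k)^2}{2(1+q^k)}\Big],
\end{equation}
where the $Z_k$ are independent standard Gaussian variables.

(c) The total variation distance between $\mathcal P$ and $\mathcal P_{\rm eq}$ tends to $\frac12\langle|F-1|\rangle$, and
\begin{eqnarray}
\fl 1+\chi^2=\int\frac{\mathcal P^2}{\mathcal P_{\rm eq}}\;\longrightarrow\;\prod_{n\ge1}\frac{(1+q^n)^{(\kappa-1)/2}}{(1-q^n)^{(\kappa+1)/2}},\label{chi}\\
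\fl \int\mathcal P\ln\frac{\mathcal P}{\mathcal P_{\rm eq}}\;\longrightarrow\;\frac12\sum_{k\ge1}\big[q^k-\ln(1+q^k)\big]+\frac\kappa4\ln\frac{1+q}{1-q}.\label{ent}
\end{eqnarray}
\end{theorem}

Part (a) is of a familiar kind \cite{Spohn,DP}. It accounts for the factors $1+e^{-2N_{\rm s}\tau}$ and $1+e^{-4N_{\rm s}\tau}$ in the variances of $g$ and $p$ found in \cite{KP}. Parts (b) and (c) rest on the product formulas and concern all observables at once. For instance, by (\ref{chi}) and the Cauchy-Schwarz inequality, any event whose probability tends to zero in equilibrium has the same property at every fixed $t>0$. The limits depend neither on $b$ nor on $N_1/N_2$. For both crossovers of \cite{KP} the right side of (\ref{chi}) is Euler's product $\prod(1-q^n)^{-1}$.

\section{Conclusion}
\label{secC}

We have extended the exact jpd of the OE-UE and SE-UE crossovers to two families with arbitrary final index $\beta$ and arbitrary $b>0$. This solves, within the Brownian motion model, four further transitions of physical interest, none of which ends at the free-fermion point. It also gives their moments of all orders and their limiting distance from equilibrium.

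Two questions remain open. For $\beta\ne2$ we have not evaluated the equilibrium integrals in (\ref{Rn}) in closed form, although section \ref{secCC} gives all their moments. Also, the direct transitions between OE and SE belong to neither family. Equations (\ref{g})--(\ref{varg}) apply to them, but we have no product formula for their higher coefficients.

\appendix

\section{Multivariable Jacobi polynomials}

In appendices A--D we treat $a$, and hence $v=a+\theta(N-1)$, as a continuous parameter. Put
\[
\fl s=\frac{a+b-1}2,\qquad \bar s=\frac{a-b+1}2,\qquad \xi_i=\xi_i(\lambda)=\lambda_i+\theta(N-i)+s .
\]
Adding a box to row $i$ raises $E_\lambda$ by $2\xi_i+1$. We call a function of $\xi$ \emph{invariant} if it is unchanged by permutations and sign changes. We write $P_\mu$ for the monic Jack polynomial with parameter $\alpha=1/\theta$ in the notation of \cite{Mac}. Two known formulas are needed.

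The first is the binomial formula \cite[section 2]{OO},
\begin{equation}
\label{binom}
J_\lambda(\{T\})=\sum_{\mu\subseteq\lambda}I_\mu(\xi(\lambda);s)\,P_\mu(\{T\})\prod_{{\rm boxes\ of}\ \mu}\frac{-h_2}{h_1(u+c)(v+c)} .
\end{equation}
Here $I_\mu(\xi;s)$ is an invariant polynomial with top-degree part $P_\mu(\{\xi^2\})$. It vanishes at $\xi(\lambda)$ unless $\mu\subseteq\lambda$, and it does not vanish at $\xi(\mu)$. By this triangularity, $I_\mu$ is determined by its top-degree part and its vanishing for $|\lambda|<|\mu|$. The product in (\ref{binom}) does not depend on $b$.

The second is the Pieri formula \cite{vD},
\begin{eqnarray}
\fl -gJ_\lambda=\sum_{i=1}^N\Big[V_i(\xi)(J_{\lambda+e_i}-J_\lambda)+V_{-i}(\xi)(J_{\lambda-e_i}-J_\lambda)\Big],\label{Pieri}\\
\fl V_i(\xi)=\frac{(\xi_i+s)(\xi_i+\bar s)}{2\xi_i(2\xi_i+1)}\prod_{k\ne i}\frac{(\xi_i+\theta)^2-\xi_k^2}{\xi_i^2-\xi_k^2}.\nonumber
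\end{eqnarray}
Here $e_i$ is a unit vector and $V_{-i}$ is $V_i$ with $\xi_i$ replaced by $-\xi_i$. Terms in which $\lambda\pm e_i$ is not a partition are absent, and removable singularities are resolved by continuity in $b$.

\emph{Selection rule.} Multiplication of a Jack polynomial by $\prod_j(1-xT_j)$ adds vertical strips to its diagram, and multiplication by $\prod_j(1-xT_j)^{-\theta}$ adds horizontal strips \cite{Mac}. If $\theta=\nu_1/\nu_2$, then $\prod_j(1-x'T_j)/(1-xT_j)$ is a product of $\nu_1$ factors of the first kind and $\nu_2$ of the second. Its $x'$-derivative at $x'=x$ generates the $M_k$. A product of at most $n$ of the $M_k$ is therefore a combination of $P_\mu$ with $\mu_{n\nu_2+1}\le n\nu_1$. By (\ref{binom}) it is a combination of $J_\mu$ with the same restriction. For any other $\lambda$, all moments of the integral in (\ref{Rn}) vanish by orthogonality, and so does the integral.

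\emph{Change of $b$.} For $\eta\in\{\pm1\}^N$ let
\[
U_\eta(\xi)=\prod_i\frac{s+\eta_i\xi_i}{2\eta_i\xi_i}\prod_{i<k}\Big(1+\frac\theta{\eta_i\xi_i+\eta_k\xi_k}\Big),
\]
and let $\lambda^\eta$ arise from $\lambda$ by shortening by one each row with $\eta_i=-1$. We claim that, for $s>0$,
\begin{equation}
\label{conn}
J^{(a,b)}_\lambda=\sum_\eta U_\eta(\xi(\lambda))\,J^{(a,b+1)}_{\lambda^\eta}.
\end{equation}
The argument follows \cite{RBC}. If $H$ is an invariant polynomial, then $\sum_\eta U_\eta(\xi)H(\xi+\eta/2)$ is invariant and has at most simple poles on the reflecting hyperplanes. It is therefore a polynomial. Its top-degree part is that of $H$, because $U_\eta\to2^{-N}$ at infinity.

At $\xi=\xi(\lambda)$ the coefficient $U_\eta$ vanishes if $\lambda_N=0$ and $\eta_N=-1$. It also vanishes if $\lambda_i=\lambda_{i+1}$, $\eta_i=-1$ and $\eta_{i+1}=1$. Thus only partitions $\lambda^\eta$ occur, and $\xi+\eta/2$ is the point attached to $\lambda^\eta$ for the parameter $s+\frac12$. The characterization of $I_\mu$ now gives
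\[
\sum_\eta U_\eta(\xi)\,I_\mu(\xi+\eta/2;s+1/2)=I_\mu(\xi;s).
\]
Substitution in (\ref{binom}) proves (\ref{conn}).

\section{Duality}

Let $\mathsf n=\sum_j\delta_{T_j}$ and $\sigma(T)=T(1-T)$. For a polynomial $\varphi$ put $\mathsf n(\varphi)=\int\varphi\,d\mathsf n$ and $\psi=\sigma\varphi'$. Symmetrizing the interaction term of $L$ gives
\begin{eqnarray}
\fl L\,\mathsf n(\varphi)=\theta\int\!\!\!\int\frac{\psi(x)-\psi(y)}{x-y}\,\mathsf n(dx)\mathsf n(dy)+(v-u)\,\mathsf n\big((1-T)\varphi'\big)\nonumber\\
+\,\mathsf n\big((1-\theta)\sigma\varphi''+(\theta-b)T\varphi'\big).\label{Llin}
\end{eqnarray}
On functions of several statistics $\mathsf n(\varphi_k)$, with partial derivatives $\partial_k$,
\begin{equation}
\label{Lchain}
L=\sum_k\big(L\,\mathsf n(\varphi_k)\big)\partial_k+\sum_{k,m}\mathsf n(\sigma\varphi_k'\varphi_m')\,\partial_k\partial_m .
\end{equation}
For the power sums the second-order coefficient is $km(M_{k+m-1}-M_{k+m})$. Also $LM_1=uv/\theta-wM_1$, and for $k\ge2$
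\begin{eqnarray*}
\fl \frac1kLM_k=\big[u+v+(1-\theta)(k-1)\big]M_{k-1}-\big[w+(1-\theta)(k-1)\big]M_k\\
+\,\theta\sum_{m=1}^{k-2}M_mM_{k-1-m}-\theta\sum_{m=1}^{k-1}M_mM_{k-m}.
\end{eqnarray*}

Fix $\theta>0$. As in \cite{SV}, we use these formulas to define $L$ on polynomials in independent variables $M_k$ of degree $k$, with coefficients in $\mathbb R(w)[u,v]$. The part of $L$ which preserves the degree has the Jack functions $P_\lambda$ as eigenfunctions, with eigenvalues $-E_\lambda$ \cite{Mac}. The rest lowers the degree. Eigenvalues of different degrees differ as functions of $w$. Hence there is a unique eigenfunction $\mathbf J_\lambda=P_\lambda+(\mbox{lower degree})$. There is also a unique linear functional $\Phi_{\theta,u,v,w}$ with $\Phi(1)=1$ and $\Phi L=0$.

For $u=\theta N$ and generic $w$, uniqueness shows that $\Phi$ is the average over (\ref{Peq}). It also shows that $\mathbf J_\lambda/\mathbf J_\lambda(0)$ specializes to $J_\lambda$ when $\lambda$ has at most $N$ rows. Exceptional values of $w$ are reached by continuity.

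Let $D_x$ be the substitution $M_k\to xM_k$. Let a tilde denote the replacement of $(\theta,u,v,w)$ by $(1/\theta,-u/\theta,-v/\theta,-w/\theta)$. The formulas above give
\begin{equation}
\label{Ldual}
D_{-1/\theta}L=-\theta\tilde LD_{-1/\theta}.
\end{equation}
By Macdonald's duality \cite{Mac}, $D_{-1/\theta}P_\lambda$ is proportional to $\tilde P_{\lambda'}$. Consequently $D_{-1/\theta}\mathbf J_\lambda$ is proportional to $\tilde{\mathbf J}_{\lambda'}$, and $\Phi=\tilde\Phi D_{-1/\theta}$. For $\epsilon=0,1$ define
\begin{equation}
\Phi^{\rm I}_\epsilon=\Phi_{\theta/2,\,u/2,\,v/2,\,(w+\epsilon)/2},\qquad
\Phi^{\rm II}_\epsilon=\Phi_{2\theta,\,u,\,v,\,w-\epsilon\theta}\,D_2 .
\end{equation}
The first is the average over (\ref{Peq}) with $(\theta,a,b)$ replaced by $(\theta/2,a/2,(b+\epsilon)/2)$. The second is the average over $N/2$ double eigenvalues with parameters $(2\theta,a+\theta,b+(1-\epsilon)\theta)$. For $\epsilon=1$ these are the initial ensembles of theorems \ref{thI} and \ref{thII}. The identity $\Phi=\tilde\Phi D_{-1/\theta}$, used with the parameters of $\Phi^{\rm I}_\epsilon$, reads
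\begin{equation}
\label{Phidual}
\Phi^{\rm I}_\epsilon=\tilde\Phi^{\rm II}_\epsilon D_{-1/\theta}.
\end{equation}
Equations (\ref{Ldual}) and (\ref{Phidual}) prove theorem \ref{thD}.

Since $D_x$ preserves constant terms, they also give $C^{\rm II}_\lambda=\tilde C^{\rm I}_{\lambda'}$ as rational functions. The tilde, combined with transposition, exchanges $A$ with $l$ and $i$ with $j$, and leaves $r$ fixed. It sends $h_1,h_2$ to $h_2/\theta,h_1/\theta$. It multiplies $y_1$, $y_2$ and $z+1-\theta$ by $-1/\theta$, and sends $z+1$ to $-(z-\theta)/\theta$. Thus (\ref{CII}) follows from (\ref{CI}).

Finally let $b=\theta$ and let $N$ be odd. In (\ref{Llin}) replace $(\theta,b)$ by $(2\theta,\theta)$ and put $\mathsf n=\mathsf n'+\frac12\delta_1$, where $\mathsf n'$ consists of $(N-1)/2$ points. The terms proportional to $\varphi'(1)$ cancel. The cross term is $-2\theta\,\mathsf n'(T\varphi')$. The second-order part of (\ref{Lchain}) is unaffected because $\sigma(1)=0$. We obtain the generator for $\mathsf n'$ with parameters $(2\theta,a+\theta,3\theta)$. By uniqueness, $\Phi^{\rm II}_1$ is the average over the ensemble described after theorem \ref{thII}.

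\section{Vanishing averages}

We prove that
\begin{equation}
\label{van}
\Phi^{\rm I}_0(\mathbf J_\lambda)=0\quad\mbox{unless all rows of $\lambda$ have even length.}
\end{equation}
This is a Jacobi limit of a theorem of \cite{RV}, and the proof is a differential version of their Hecke algebra method. By (\ref{Phidual}) it suffices to show that $\Phi^{\rm II}_0(\mathbf J_\lambda)=0$ unless $\lambda_{2i-1}=\lambda_{2i}$ for all $i$. By rationality we may take $N$ even and large, and $a>b>1$.

Put $T_j=-\sinh^2(x_j/2)$. Give the roots $\pm e_j$, $\pm2e_j$ and $\pm e_j\pm e_k$ the multiplicities $k_\alpha=a-b$, $b-\frac12$ and $\theta$ respectively, and let $s_\alpha$ be the reflections. For any choice of positive roots, the Cherednik operators
\begin{equation}
Y_\zeta=\partial_\zeta+\frac12\sum_{\alpha>0}k_\alpha\,\alpha(\zeta)\Big[\coth\frac\alpha2-\Big(\coth\frac\alpha2+1\Big)s_\alpha\Big]
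\end{equation}
commute and preserve the Laurent polynomials in the $e^{x_j}$. Moreover $H(Y)J_\lambda=H(\xi(\lambda))J_\lambda$ for every invariant polynomial $H$ \cite{Opd}.

Let $\mathcal A$ be the subspace on which $x_{2i-1}=x_{2i}$ for all $i$. Put $\gamma_i=e_{2i-1}+e_{2i}$ and $\iota=\prod_is_{\gamma_i}$, so that $\iota=-1$ on $\mathcal A$. The vector $x^0=(1,-1,2,-2,\dots)$ is fixed by $\iota$, and the only roots vanishing on it are the $\pm\gamma_i$. We take as positive the $\gamma_i$ and the roots with $\alpha(x^0)>0$. Then $\iota$ permutes the positive roots other than the $\gamma_i$.

For a Laurent polynomial $f$ let $\ell(f)=\int fW$. The integral runs over the torus of imaginary $x\in\mathcal A$, and
\[
W=\prod_{\alpha>0,\ \alpha|_{\mathcal A}\ne0}\Big|\sinh\frac\alpha2\Big|^{k_\alpha}\prod_i\Big|\sinh\frac{\gamma_i}2\Big|^\theta .
\]
In the $N/2$ distinct variables $T$ this measure is proportional to $|\Delta|^{4\theta}\prod T^{a+\theta-1}(1-T)^{b+\theta-1}dT$. On symmetric polynomials in $T$, therefore, $\ell$ is a positive multiple of $\Phi^{\rm II}_0$.

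We compute $\ell(Y_\zeta f)$ for $\zeta\in\mathcal A$. Roots vanishing on $\mathcal A$ drop out. All other terms are integrable, since $W$ vanishes to positive order at their poles.

Let $\alpha$ be a remaining positive root other than the $\gamma_i$. It is orthogonal to $\iota\alpha$, and $\iota\alpha=-\alpha$ on $\mathcal A$. The map $s_\alpha s_{\iota\alpha}$ acts on $\mathcal A$ as a signed permutation of the coordinates. It preserves $W$ and reverses the sign of $\alpha$. This change of variables gives
\[
\int\Big(\coth\frac{\iota\alpha}2+1\Big)(s_{\iota\alpha}f)\,W=\int\Big(\coth\frac\alpha2+1\Big)(s_\alpha f)\,W .
\]
As $(\iota\alpha)(\zeta)=-\alpha(\zeta)$, the reflection terms of $\alpha$ and $\iota\alpha$ cancel.

For $\alpha=\gamma_i$ the change of variables $s_{\gamma_i}$ turns $-(\coth\frac{\gamma_i}2+1)s_{\gamma_i}f$ into $(\coth\frac{\gamma_i}2-1)f$. The surviving $\coth$ terms add up to $\partial_\zeta\ln W$. Hence
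\[
\ell(Y_\zeta f)=\int\partial_\zeta(fW)-\frac\theta2\sum_i\gamma_i(\zeta)\,\ell(f),
\]
and the first integral is zero. In particular $\ell\big((Y_{\gamma_i}+\theta)f\big)=0$ for all $f$ and $i$.

It follows that $H(\xi(\lambda))\,\ell(J_\lambda)=0$ for every invariant $H$ which vanishes on the affine subspace $\{\xi:\xi_{2i-1}+\xi_{2i}=-\theta\ \mbox{for all}\ i\}$. Suppose that no signed permutation of $\xi(\lambda)$ lies in this subspace. Choose an affine function which vanishes on the subspace and at none of these points, and let $H$ be the product of its images under the group. Then $H(\xi(\lambda))\ne0$, so $\ell(J_\lambda)=0$.

Thus $\ell(J_\lambda)\ne0$ requires a pairing of all the indices in which each pair $i<k$ satisfies $\pm\xi_i\pm\xi_k=\theta$. Now $\xi_i+\xi_k>\theta$. Also $\xi_i-\xi_k=\theta$ only if $k=i+1$ and $\lambda_i=\lambda_k$. The pairing must be $(12)(34)\cdots$, which proves the claim.

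\section{Evaluation of the coefficients}

Both sides of (\ref{CI}) are rational in $a,b$ and continuous for $a\ge\theta$, $b>0$. We may therefore take $a$ and $b$ large.

\emph{The case $\epsilon=0$.} Let $C^0_\lambda=\Phi^{\rm I}_0(J_\lambda)$, and let $\mathcal P^0$ be the jpd of this ensemble. Differentiation gives
\[
\mathcal P^0\,[L,g]f=2\sum_j\partial_j\big(T_j(1-T_j)f\,\mathcal P^0\big),
\]
so that $\Phi^{\rm I}_0([L,g]f)=0$. With $f=J_\lambda$ and (\ref{Pieri}) this reads
\[
\sum_i\Big[(2\xi_i+1)V_i\,C^0_{\lambda+e_i}-(2\xi_i-1)V_{-i}\,C^0_{\lambda-e_i}\Big]=0 .
\]
As in \cite{RV}, we choose $\lambda$ so that only two terms survive. If row $i$ is the only odd row, (\ref{van}) gives
\[
\frac{C^0_{\lambda+e_i}}{C^0_{\lambda-e_i}}=\frac{(\xi_i-s)(\xi_i-\bar s)}{(\xi_i+s)(\xi_i+\bar s)}\prod_{k\ne i}\frac{(\xi_i-\theta)^2-\xi_k^2}{(\xi_i+\theta)^2-\xi_k^2}.
\]
The function $G_\nu(x)=\Gamma(\frac{x+1-\nu}2)/\Gamma(\frac{x+1+\nu}2)$ satisfies $G_\nu(x+1)/G_\nu(x-1)=(x-\nu)/(x+\nu)$. For partitions with even rows we therefore have
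\begin{equation}
\label{C0}
C^0_\lambda\propto\prod_iG_s(\xi_i)G_{\bar s}(\xi_i)\prod_{i<k}G_\theta(\xi_i-\xi_k)G_\theta(\xi_i+\xi_k).
\end{equation}

\emph{The case $\epsilon=1$.} The functional $\Phi^{\rm I}_1$ is $\Phi^{\rm I}_0$ with $b$ replaced by $b+1$. Apply it to (\ref{conn}). By (\ref{van}) only the term $\eta_i=(-1)^{\lambda_i}$ survives. Hence $C^{\rm I}_\lambda$ is $U_\eta(\xi)$ times (\ref{C0}), the latter taken at $\xi+\eta/2$, $s+\frac12$ and $\bar s-\frac12$. Put
\[
\hat G(x)=(1+\theta/x)\,G_\theta(x+1)=(1-\theta/x)\,G_\theta(x-1).
\]
The factor belonging to the pair $i<k$ is $G_\theta(\xi_i-\xi_k)\hat G(\xi_i+\xi_k)$ if $\lambda_i-\lambda_k$ is even. It is $\hat G(\xi_i-\xi_k)G_\theta(\xi_i+\xi_k)$ otherwise. Writing $n=\lambda_i$ and $x_\pm=\xi_i\pm\xi_k$, we obtain
\begin{eqnarray}
\fl \frac{C^{\rm I}_{\lambda+e_i}}{C^{\rm I}_\lambda}=B\prod_{k\ne i}B_k,\label{ratio}\\
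\fl B=\frac{\xi_i}{\xi_i+1}\,\frac{\xi_i+1-s}{\xi_i+s},\qquad
B_k=\frac{x_-+1-\theta}{x_-+1}\,\frac{x_+}{x_++\theta}.\nonumber
\end{eqnarray}
Here $s$ is to be replaced by $\bar s$ in $B$ if $n$ is odd, and $x_+$ and $x_-$ are to be exchanged in $B_k$ if $\lambda_k-n$ is odd.

\emph{The product over boxes.} Both sides of (\ref{CI}) equal 1 for the empty partition. It suffices to check that the right side obeys (\ref{ratio}) when the rows below $i$ are empty.

In a row $k<i$ only the box $(k,n+1)$ changes. Its arm length is $\lambda_k-n-1$. After the addition it has $h_1=-x_-$, $h_2=\theta-1-x_-$, $y_1=x_++1-\theta$ and $y_2=x_+$. Before the addition each $h$ was smaller by $\theta$ and each $y$ larger by $\theta$. For either parity the ratio is $B_k$.

For $k=i+m$ we have $x_-=n+\theta m$ and $x_+=z-1-n-\theta m$. Here and below $z=2\xi_i+1$ and $r$ refer to the new box. The product over $m$ telescopes:
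\begin{equation}
\label{row}
\fl B\prod_{k>i}B_k=\frac{z-1}{z+1}\times\cases{(n+1)/(z-1-n),& $n$ even,\\ r\,(n+\theta)/(z-n-\theta),& $n$ odd.\\}
\end{equation}
In (\ref{CI}) the boxes of row $i$ have $l=0$. Their $h$ factors gain the term with $A=n$, which is $n+1$ for even $n$ and $n+\theta$ for odd $n$. After the addition $y_2=z-A$ with $0\le A\le n$, and before it $y_2=z-2-A$ with $0\le A<n$. The $y$ factors thus gain $(z+1-\theta)(z-1)$. They lose $z-1-n$ for even $n$ and $z-n-\theta$ for odd $n$. The new box also brings $1/[(z+1)(z+1-\theta)]$, and $r$ if $n$ is odd. The total is (\ref{row}), which proves (\ref{CI}).

The same steps give the known norm in the form (\ref{Ed}). Since multiplication by $g$ is symmetric, $d_{\lambda+e_i}/d_\lambda=V_i(\xi)/V_{-i}(\xi+e_i)$. This equals $\xi_i/(\xi_i+1)$ divided by the product of both parity versions of $B$ and of every $B_k$. The rows $k<i$ give the change of $1/(h_1h_2y_1y_2)$ in those rows. The remaining factor is
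\[
\frac{(z+1)(z-1-n)(z-n-\theta)}{r\,(z-1)(n+1)(n+\theta)},
\]
which is the change of (\ref{Ed}) in row $i$.

\section{Convergence and the limit of wide leads}

\emph{A uniform bound.} Let $|\lambda|=n\ge1$. We show that, in both crossovers and for all $N_1\le N_2$,
\begin{equation}
\label{bound}
d_\lambda C_\lambda^2\,e^{-2E_\lambda\tau}\le\exp\big[K\sqrt n\,(1+\ln n)-nt\big],
\end{equation}
where $K$ depends only on $\theta$ and $b$.

By (\ref{Ed}), (\ref{CI}) and (\ref{CII}), each box contributes to $d_\lambda C_\lambda^2$ a factor $(h_1/h_2)^{\pm1}(y_1/y_2)^{\pm1}r^{\pm1}$, multiplied by
\[
\frac{z(z-\theta)}{(z+1)(z+1-\theta)}\qquad\mbox{or}\qquad\frac{z(z+1)}{(z-\theta)(z+1-\theta)}.
\]
This is a product of six ratios of numbers which differ by at most $1+\theta+b$. For $r$ we use here $w-v-u=b-\theta$.

Let $c_0=\min(1,\theta,b)$. Then $h_1,h_2\ge c_0(A+l+1)$. All the other numbers are at least $c_0(j+N-i)$. This follows from $a\ge\theta$, $l\le N-i$, $v\ge u$ and
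\begin{eqnarray*}
z=a+b+2(j-1)+2\theta(N-i),\\
u+c=\theta+(j-1)+\theta(N-i),\\
w-v+c=b+(j-1)+\theta(N-i).
\end{eqnarray*}
Hence $\ln(d_\lambda C_\lambda^2)$ is at most a constant times $\sum_{\rm boxes}[(A+l+1)^{-1}+(j+N-i)^{-1}]$.

Among boxes of equal hook length $A+l+1$, none lies weakly south-east of another. So $m$ such boxes force $n\ge m(m+1)/2$. Boxes with equal $j+N-i$ lie on one diagonal, and $m$ of them force $n\ge m^2$. Each of the two sums is therefore at most $\sqrt{2n}\,(1+\ln n)$.

Finally $\sum_{\rm boxes}2(i-1)\le(N-1)n$ and $w\ge2\theta(N-1)$, so $E_\lambda\ge nw/2$. This proves (\ref{bound}). There are $e^{O(\sqrt n)}$ partitions of $n$. The series (\ref{jpd}) thus converges in $L^2(\mathcal P_{\rm eq})$ for every $\tau>0$, which completes the proofs of theorems \ref{thI} and \ref{thII}. At fixed $t$ the convergence is uniform in $N_1,N_2$.

\emph{Proof of theorem \ref{thL}(a).} The measure $N_{\rm s}\varrho$ has mass $N$. In the variable $\vartheta$ the following are standard trigonometric integrals, the first two being principal values for $T_c<x<1$:
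\begin{eqnarray*}
\fl 2\int\frac{\varrho(y)\,dy}{x-y}=-\frac{\sqrt{T_c}}x,\qquad 2\int\frac{\sigma(y)\varphi_k'(y)\varrho(y)\,dy}{x-y}=k\varphi_k(x),\\
\fl \int\sigma\varphi_k'\varphi_m'\varrho=\frac{k^2}4\delta_{km},\qquad \int\sigma\varphi_k''\varrho=\frac k4\big(1+(-1)^k\big),\qquad \int T\varphi_k'\varrho=\frac k2 .
\end{eqnarray*}
Insert $\mathsf n=N_{\rm s}\varrho+\delta\mathsf n$ and $v-u=\theta N_{\rm s}\sqrt{T_c}$ in (\ref{Llin}), with $\varphi=\varphi_k$. The term of order $N_{\rm s}^2$ vanishes by the first integral. (The double integral may be split into principal values because $\psi\varrho$ is bounded and $\varrho\in L^{3/2}$.) The terms of order $N_{\rm s}$ add up to $-\theta N_{\rm s}k\,[\delta\mathsf n(\varphi_k)-m_k]$. The remainder is a polynomial in the $X_m$ with bounded coefficients, since $\delta\mathsf n(1)=0$ and $T_c$ stays away from 1. The second-order coefficients in (\ref{Lchain}) are treated in the same way.

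Give $X_k$ the degree $k$, and let $\mathcal V_n$ be the space of polynomials in the $X_k$ of degree at most $n$. For $N\ge n$ it is the space of symmetric polynomials of degree at most $n$, and $L$ preserves it. Since $w/\theta N_{\rm s}\to1$, we have, as matrices on this fixed finite-dimensional space,
\begin{equation}
\label{OU}
\frac Lw\;\longrightarrow\;\sum_kk\Big(\frac{\partial^2}{\partial X_k^2}-X_k\frac\partial{\partial X_k}\Big).
\end{equation}
The equilibrium average is the normalized left null vector of $L$, and zero is a simple eigenvalue of the limit. The equilibrium moments of the $X_k$ therefore converge to those of the $Z_k$.

Now apply this equilibrium result to the initial ensembles, which have the same $T_c$. In both cases the variables $\delta\mathsf n(\varphi_k)$ become independent and Gaussian, with twice the final variance. For even $k$ their limiting mean is $m_k$. For odd $k$ it is $m_k-1/2\theta$ in the first crossover and $m_k+\frac12$ in the second. Evolution for a time $t$ under (\ref{OU}) gives the means $\mu_k$ and the variances $1+q^k$.

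\emph{Proof of theorem \ref{thL}(b) and (c).} The $k$th factor of (\ref{F}) is the ratio of the limiting density of $X_k$ to the standard Gaussian density. It has mean 1 and second moment $(1-q^{2k})^{-1/2}\exp[\mu_k^2/(1-q^k)]$. The product of these second moments is the right side of (\ref{chi}), because
\[
\sum_{k\ {\rm odd}}\frac{q^k}{k(1-q^k)}=\frac12\sum_{n\ge1}\ln\frac{1+q^n}{1-q^n}.
\]
The partial products in (\ref{F}) thus form an $L^2$-bounded martingale. Their limit $F$ is the density of the Gaussian law in (a) with respect to the law of the $Z_k$.

The orthogonal projection of $\mathcal P/\mathcal P_{\rm eq}$ on $\mathcal V_n$ is the part $|\lambda|\le n$ of the series (\ref{jpd}). Its coefficients in the monomials of the $X_k$ solve a finite linear system. The matrix of this system consists of equilibrium moments, and the right side of crossover moments. Both converge, and the limiting Gram matrix is nonsingular. The coefficients therefore converge to those of the projection of $F$ on $\mathcal V_n$. The projected ratio consequently converges in distribution and in second moment.

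As $n\to\infty$ the projections of $F$ tend to $F$ in $L^2$. By (\ref{bound}), those of $\mathcal P/\mathcal P_{\rm eq}$ tend to $\mathcal P/\mathcal P_{\rm eq}$ in $L^2$, uniformly in $N_1,N_2$. This proves (b) and (\ref{chi}).

The bound on the second moment makes the functions $|x-1|$ and $x\ln x$ of the ratio uniformly integrable, so their averages converge. This gives the total variation limit. It also gives (\ref{ent}), since $\langle F\ln F\rangle=\frac12\sum_k[q^k-\ln(1+q^k)+\mu_k^2]$.

\end{document}
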